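# The Size of Multi-Resolution Approximate Bisimulations around a Stable Equilibrium: Exact Order for Autonomous Systems and a Dichotomy for Analytic Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many states an approximately bisimilar abstraction needs when the permitted error at $x$ is about $u|x|+v$. The system lives on a compact neighbourhood of an exponentially stable equilibrium $0\in\mathbb R^n$, near which it is $C^2$ with invertible Jacobians. A uniform error $v$ requires at least of order $v^{-n}$ states.

For bi-Lipschitz autonomous systems, $u\le1$ and small $v\le u^2$, the minimum is of exact order $u^{-n}\log^{\nu}(1/v)$. The integer $\nu\le n$ is read off the Jordan form of the Jacobian.

For switched systems with finitely many modes, analytic near their common equilibrium, we prove a dichotomy. If the periodic switching signals have finitely many strong stable manifolds in total, then polylogarithmically many states suffice. Near the equilibrium they are provided by floating-point rounding in suitable coordinates. Otherwise every abstraction has at least $v^{-c}$ states, for some $c>0$.

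Finally, one curved strong stable manifold forces a power of $1/v$ on every relation with convex cells, even when the optimum is polylogarithmic.

## I. Introduction

Approximate bisimulations allow a continuous-state system to be verified through a finite one. Incrementally stable systems admit such abstractions on uniform grids [1], [2], but precision $v$ in dimension $n$ costs at least of order $v^{-n}$ states. Multi-resolution relations [3], [4] let the error depend on the state. Around an operating point, the natural requirement is a relative error $u$ together with an absolute floor $v$.

Coppola, Schnitzer, Giacobbe, Abate and Mazo [5] use this requirement as their running specification. They prove that abstractions exist for incrementally uniformly bounded systems with an asymptotically stable equilibrium, and they pose the problem of finding the smallest one. Their algorithm solves a relaxation of that problem and reports savings of about one half. This leaves open how much a variable resolution can save, and for which systems.

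A static mesh with this resolution has about $u^{-n}\log(1/v)$ cells. A bisimulation can need many more, because two states with a small relative difference may later have a large one. This happens near strong stable manifolds, even for contractions. We show that these manifolds decide whether the savings of the static mesh survive.

**Related work**: The constructions of [3]–[5] do not come with matching lower bounds. Weber, Rungger and Reissig [6] optimise the shape of a uniform grid. Delimpaltadakis and Gleizer [7] prove rate-distortion lower bounds for an average error over a finite horizon. Logarithmic quantisers are classical in stabilisation [8]. Ren and Dimarogonas [9] use them to obtain feedback refinement relations, and note that approximate bisimulation with uniform precision is lost. We characterise when such quantisers, at polylogarithmic size, give a multi-resolution bisimulation.

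Counting orbits by the times at which they change regime is a method from polynomial entropy [10]. Related counts involving Jordan blocks appear in [11], [12]. Our lower bound for switched systems adapts the ping-pong argument of Tits [13] to jets of submanifolds. The other classical tools are stated in Section II.

**Main Contributions**: All results assume a common, uniformly exponentially stable equilibrium, near which the modes are $C^2$ with invertible Jacobians.

1. For bi-Lipschitz autonomous systems, Theorem 1 determines the minimal size up to a constant factor, uniformly in $u\le1$ and small $v\le u^2$.
2. For switched systems analytic near the equilibrium, Theorem 2 characterises polylogarithmic size. Either floating-point rounding in suitable local coordinates achieves it, or every abstraction needs a power of $1/v$.
3. Proposition 1 shows that convex cells need a power of $1/v$ when a strong stable manifold is curved. This applies to the ball and polytope templates of [5].

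**Organisation:** Section II fixes the setting and Section III defines the relations. Section IV states the minimisation problem and its basic obstruction. Sections V and VI treat autonomous and switched systems, and Section VII gives examples. The longer proofs are in the Appendix.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and its operator norm, and put $L\doteq\log(1/v)$. Positive constants $c,C$ may change from line to line. They depend on the system but never on $u$ or $v$. The same holds for the constants in $\lesssim$ and $\asymp$, and for the threshold in "small $v$". Submanifolds are germs at $0$, and $T_0M$ is the tangent space of $M$ there.

**Definition 1.** A switched system $S$ consists of a set $X\subset\mathbb R^n$ and modes $f_1,\dots,f_m:X\to X$. Every state is initial. For a word $w=a_1\cdots a_t$ of length $\ell(w)=t$, put $f_w\doteq f_{a_t}\circ\dots\circ f_{a_1}$. The system is *autonomous* if $m=1$. ◁

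**Assumption 1.** The set $X$ is a compact neighbourhood of $0$. Each mode is $C^2$ near $0$, and $A_a\doteq Df_a(0)$ is invertible. For some $\lambda<1$, we have $|f_w(x)|\le C\lambda^{\ell(w)}|x|$ for all $w$ and $x$. ◁

This assumption holds throughout. Put $A_w\doteq Df_w(0)$. Since $|A_w|\le C\lambda^{\ell(w)}$, some norm $\|\cdot\|$ on $\mathbb C^n$ makes all $A_a$ contractions. After increasing $\lambda$, the modes are therefore $\lambda$-contractions of every small $\|\cdot\|$-ball. For analytic modes the same holds for their holomorphic extensions.

We use five classical facts.

**(F1) Strong stable manifolds** [14], [15]. Let $\varphi$ be a $C^2$ germ fixing $0$, with $P=D\varphi(0)$ invertible and of spectral radius less than $1$. For $r\in[0,1)$, let $\mathbb R^n=E\oplus F$ be the spectral splitting of $P$ into moduli $\le r$ and $>r$. Then
$$W(\varphi,r)\doteq\{x:\ \limsup_{t\to\infty}|\varphi^t(x)|^{1/t}\le r\}$$
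is an invariant $C^2$ submanifold tangent to $E$. It is analytic if $\varphi$ is.

Powers of $\varphi$ have the same manifolds. If $M$ is a $\varphi$-invariant submanifold, applying (F1) to $\varphi|_M$ shows that $M\cap W(\varphi,r)$ is a submanifold tangent to $T_0M\cap E$. In particular,
$$T_0M\subseteq E\implies M\subseteq W(\varphi,r).\tag{1}$$

**(F2) Hartman's theorem** [16]. A germ $\varphi$ as in (F1) is conjugate to $P$ by a local $C^1$ diffeomorphism.

**(F3) Marginal growth** [17], [18]. Suppose every product from a finite set of linear operators on $\mathbb R^d$ has spectral radius at most $1$. Then the joint spectral radius is at most $1$, and products of length $t$ have norm $O(t^{d-1})$.

**(F4) Zariski closure** [19]. The Zariski closure $G$ of $\{A_w\}$ in $GL_n(\mathbb R)$ is a group. Its identity component $G^0$ is an irreducible, open, normal subgroup of finite index. In particular, the products $A_w$ lying in $G^0$ are Zariski dense in $G^0$, and every coset of $G^0$ contains a product.

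**(F5) Lifting idempotents** [20]. Let $\mathfrak A$ be a finite-dimensional unital real algebra. Its radical is nilpotent. The identities of the simple factors of $\mathfrak A/\operatorname{rad}\mathfrak A$ lift to idempotents $e_j\in\mathfrak A$ with $\sum_je_j=I$ and $e_ie_j=0$ for $i\ne j$.

**Definition 2.** The *fast manifolds* of $S$ are the germs $W(f_w,r)$, for nonempty words $w$ and $r\in[0,1)$. ◁

The point $0$ and the whole space are the trivial fast manifolds.

## III. Multi-resolution Bisimulation

An abstraction is a finite set $Q$ with maps $\hat f_a:Q\to Q$ and points $\hat x_q\in\mathbb R^n$. Let $0<u\le1$ and $v>0$.

**Definition 3** (Adapted from [2], [3], [5])**.** A relation $R\subseteq X\times Q$ is a *$(u,v)$-bisimulation* if:

1. every $x\in X$ is related to some $q\in Q$, and conversely;
2. $(x,q)\in R$ implies $(f_a(x),\hat f_a(q))\in R$ for every mode $a$;
3. $(x,q)\in R$ implies $|x-\hat x_q|\le u\min(|x|,|\hat x_q|)+v$.

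The sets $R(q)\doteq\{x:(x,q)\in R\}$ are its *cells*. ◁

**Remark 1.** We do not require $\hat f_a$ to come from a quantiser, as [5] does. Our lower bounds therefore apply to those abstractions too. They also apply to nondeterministic bisimilar abstractions: every $a$-successor of $q$ must be related to $f_a(x)$, so all but one can be deleted. ◁

It is convenient to work with the cells alone.

**Definition 4.** For $u,v>0$, a *$(u,v)$-cover* is a finite cover of $X$ by nonempty subsets, also called cells, with two properties. Each mode maps each cell into a cell, and
$$|x-x'|\le u|x|+v\quad\text{whenever $x,x'$ share a cell.}\tag{2}$$
◁

Covers restrict to invariant subsets. A bi-Lipschitz conjugacy fixing $0$ carries a $(u,v)$-cover to a $(Cu,Cv)$-cover.

## IV. Compact Abstractions

**Problem Statement 1.** Determine the growth, as $v\to0$, of the least number $N(u,v)$ of states of an abstraction that admits a $(u,v)$-bisimulation with $S$. ◁

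Let $N^*_X(u,v)$ be the least size of a $(u,v)$-cover of $X$.

**Lemma 1.** The cells of a $(u,v)$-bisimulation form a $(3u,3v)$-cover, and
$$N_X^*(3u,3v)\le N(u,v)\le N_X^*(u,v).$$

**Proof:** If $x,x'\in R(q)$, then $|\hat x_q|\le2|x|+v$. Hence $|x-x'|\le u|x|+u|\hat x_q|+2v\le3u|x|+3v$. Conversely, take the cells of a cover as states, any point of a cell as its $\hat x_q$, and membership as $R$. □

Polylogarithmic size depends only on the dynamics near $0$.

**Lemma 2.** For a fixed invariant neighbourhood $\Omega\subseteq X$ of $0$ and $u\le1$,
$$N_X^*(u,v)\le\big(N^*_\Omega(u,v)+Cu^{-n}\big)^C.$$

The basic obstruction is that cells meeting a fast manifold are very thin. Let $W=W(f_w,r)$ be nontrivial. Write it as the graph of $\chi:E\to F$, and put $y(z)\doteq z_F-\chi(z_E)$, so that $W=\{y=0\}$.

**Lemma 3.** There are $\theta>0$ and a neighbourhood of $0$ with the following property, for $u\le1$ and small $v$. If $z\in W$ lies in this neighbourhood and shares a cell of a $(3u,3v)$-cover with $z'$, then $|y(z')|\le Cv^\theta$.

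Both lemmas are proved in Appendix A.

## V. Autonomous Systems

Let $r_1<\dots<r_p$ be the distinct moduli of the eigenvalues of $A=Df(0)$. Let $\nu_i$ be the size of the largest complex Jordan block whose eigenvalue has modulus $r_i$, and put
$$\nu\doteq\nu_1+\dots+\nu_p\le n.$$

**Theorem 1.** Let $S$ be autonomous and satisfy Assumption 1, with $f$ bi-Lipschitz on $X$. For $0<u\le1$ and small $v\le u^2$,
$$N(u,v)\asymp u^{-n}\log^{\nu}(1/v).$$

The proof is in Appendix B. The bi-Lipschitz condition holds for sampled flows of Lipschitz vector fields. For diagonalisable $A$, the exponent $\nu$ is the number of distinct decay rates. Thus the dynamics cost a factor $L^{\nu-1}$ over the static mesh.

Optimal cells may have to bend along the fast manifolds. The next result, proved in Appendix A, holds for any number of modes.

**Proposition 1.** Under Assumption 1, suppose some fast manifold is not the germ of a linear subspace. For $u\le1$ and small $v$, every $(u,v)$-bisimulation whose cells are intersections of $X$ with convex sets has at least $v^{-c}$ states.

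## VI. Switched Systems

The *floating-point quantiser* $\kappa_{\delta,\eta}$ rounds each coordinate towards zero into the set
$$\{0\}\cup\{\pm\eta(1+\delta)^j:j=0,1,\dots\}.$$

**Theorem 2.** Let $S$ satisfy Assumption 1, with modes that are real analytic near $0$. The following are equivalent.

**(a)** $S$ has finitely many fast manifolds.

**(b)** In some analytic coordinates centred at $0$, every fast manifold is a coordinate subspace.

**(c)** There are analytic coordinates centred at $0$, an invariant neighbourhood $\Omega$ of $0$, and $c,\gamma>0$ with the following property. For $u\le1$ and small $v$, let $\kappa=\kappa_{\delta,\eta}$ with $\delta=uL^{-\gamma}$ and $\eta=cv$. For every trajectory $x_t=f_{a_t}(x_{t-1})$ in $\Omega$, the rounded trajectory
$$\hat x_0=\kappa(x_0),\qquad\hat x_t=\kappa(f_{a_t}(\hat x_{t-1}))$$
satisfies $|x_t-\hat x_t|\le u\min(|x_t|,|\hat x_t|)+v$ for all $t$, in these coordinates.

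**(d)** $N(u,v)\le\big(u^{-1}\log(1/v)\big)^C$ for $u\le1$ and small $v$.

If these conditions fail, there is $c>0$ such that
$$N(u,v)\ge v^{-c}\qquad\text{for $u\le1$ and small $v$.}\tag{3}$$

No regularity is needed away from the equilibrium. The theorem excludes intermediate growth, such as $\exp\sqrt{\log(1/v)}$. The rounded trajectory in (c) uses $O(\log(L/u))$ bits.

The proof, in Appendix C, considers how the modes move the fast manifolds. If every orbit of this action is finite, all fast manifolds can be flattened at once. Relative rounding errors then respect the distance to each of them, and grow only polynomially with time. If one orbit is infinite, words of length $O(k)$ produce $2^k$ manifolds that are $e^{-O(k)}$ apart. Lemma 3 then requires exponentially many cells.

**Corollary 1.** In the setting of Theorem 2, conditions (a)–(d) hold if the modes commute near $0$. If $n,m\ge2$, then (3) holds whenever $(A_1,A_2)$ lies outside a fixed set of Lebesgue measure zero.

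The proof is in Appendix D.

## VII. Examples

### A. Benchmarks from [5]

On $[-1,1]^2$, the scaled rotation of [5] has $\nu=1$. So does the map $(x,y)\mapsto(x/2,\,y/2+x^2/2)$. Both need of order $u^{-2}\log(1/v)$ states.

The sampled system $\dot x=-7x+y$, $\dot y=8x-10y$ has two decay rates and needs of order $u^{-2}\log^2(1/v)$ states. The non-differentiable benchmark of [5] has a singular Jacobian at $0$ and is not covered.

### B. A Nonlinear Obstruction

On $[-2,2]\times[-1,1]$, let
$$f_a(x,y)=(x/2+ay^2,\ y/4),\qquad a\in\{0,1\}.$$
The nontrivial fast manifold of $f_a$ is the curve $x=-16ay^2/7$.

Either mode alone needs of order $u^{-2}\log^2(1/v)$ states. With convex cells, $f_1$ alone needs a power of $1/v$.

When both modes are available, two distinct fast manifolds have the same tangent. Hence (b) fails and every abstraction needs a power of $1/v$. The two Jacobians are equal, so linearisation does not decide the dichotomy.

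### C. A Linear System and Its Transpose

Let $0<2\beta<\alpha<1$ and
$$A_\pm=\begin{bmatrix}\alpha&\pm1\\0&\beta\end{bmatrix}.$$
Consider the pairs $\{A_\pm\}$ and $\{A_\pm^{\mathsf T}\}$, each on a compact invariant neighbourhood of $0$. In both, every product of length $t$ has eigenvalues $\alpha^t$ and $\beta^t$.

For the transposed pair, the only nontrivial fast manifold is the second axis, so (d) holds. For the original pair,
$$N(u,v)\gtrsim v^{-\log2/\log(1/\beta)}.$$

To see this, associate with a sign sequence $\sigma$ the point
$$z_\sigma=c\Big(-\sum_{s\ge0}\sigma_s\beta^s\alpha^{-s-1},\ 1\Big).$$
Under the signal $\sigma$, its norm at time $t$ is $O(\beta^t)$. Suppose $\sigma'$ first differs from $\sigma$ at position $t$. After $t+j$ steps of $\sigma$, the images of $z_\sigma$ and $z_{\sigma'}$ are at distance $\gtrsim\beta^t\alpha^j$. For a large fixed $j$, this excludes a common cell as long as $\beta^t\ge Cv$. Counting prefixes gives the bound.

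## VIII. Conclusions and Discussion

For the autonomous systems of Theorem 1, a relative resolution replaces $v^{-n}$ by an explicit power of $\log(1/v)$. For the analytic switched systems of Theorem 2, polylogarithmic size survives exactly when there are finitely many fast manifolds. Proposition 1 suggests that a synthesis procedure should flatten these manifolds before it fits convex templates.

We have not determined the best exponents in Theorem 2, and we give no algorithm for deciding condition (a). Analyticity ensures that distinct manifolds have distinct Taylor series, and we do not claim the dichotomy for merely smooth modes. Singular Jacobians and other families of resolution functions are not treated.

## Appendix

### A. Lemmas 2 and 3, and Proposition 1

**Proof of Lemma 2:** Take a smallest cover of $\Omega$. Add $O(u^{-n})$ subsets of $X\setminus\Omega$ that cover it and have diameter at most $cu$. All these sets satisfy (2). Label each point of $X$ by one set containing it.

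Choose $k\ge1$ with $f_w(X)\subseteq\Omega$ whenever $\ell(w)=k$. Call $x,x'$ equivalent if $f_w(x)$ and $f_w(x')$ have the same label for all $\ell(w)\le k$. The images of the equivalence classes under words of length less than $k$, together with the cover of $\Omega$, form a $(u,v)$-cover of $X$. Since $k$ is fixed, it has the stated size. □

**Proof of Lemma 3:** Put $\varphi=f_w$ and $P=A_w$. Choose $r<s_1<s_2$, with $s_2$ below all moduli of $P|_F$. The map $y\circ\varphi$ vanishes on $W$, and its derivative at $0$ is $z\mapsto Pz_F$. In adapted norms, near $0$, we therefore have
$$|y(\varphi(z'))|\ge s_2|y(z')|,\qquad|\varphi(z)|\le s_1|z|\quad(z\in W).$$

By (2), $|z'|\le4|z|+3v$, so both orbits stay in this region. They share a cell at every time $t$, so $|\varphi^t(z')|\le4|\varphi^t(z)|+3v$. Hence
$$s_2^t|y(z')|\le C(s_1^t+v).$$
Taking $t=\lceil\log v/\log s_1\rceil$ gives the claim with $\theta=1-\log s_2/\log s_1>0$. □

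**Proof of Proposition 1:** The function $\chi$ satisfies $\chi(0)=0$ and $D\chi(0)=0$, but is not zero near $0$. So, arbitrarily near $0$, there is a segment of $E$ along which some component of $\chi$ has second derivative bounded away from zero.

Take two points of $W$ above this segment, at parameter distance $s$. Their midpoint has $|y|\gtrsim s^2$. If they lie in one convex cell, so does the midpoint, and Lemma 3 gives $s\lesssim v^{\theta/2}$. Covering this arc takes $\gtrsim v^{-\theta/2}$ cells. □

### B. Theorem 1

Let $H_0$ be the conjugacy from (F2). For large $k$, the map $H=A^{-k}H_0f^k$ is defined on $X$, is bi-Lipschitz, and satisfies $Hf=AH$. Its image $Y$ is a compact $A$-invariant neighbourhood of $0$. By Lemma 1, it suffices to prove, for the linear system and every fixed $K\ge1$,
$$N_Y^*(u/K,v/K)\lesssim u^{-n}L^\nu\lesssim N_Y^*(Ku,Kv).$$

After a linear change of coordinates, the spectral subspaces $V_i$ of the moduli $r_i$ are orthogonal, and $A|_{V_i}=r_iO_ie^{J_i}$. Here $O_i$ is orthogonal and commutes with $J_i$, which is nilpotent of index $\nu_i$. Thus
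$$|A^tx|=r_i^t|e^{tJ_i}x|\qquad(x\in V_i).$$

**Upper bound.** A product of $(u,v)$-covers of the factors is an $(nu,nv)$-cover. It is therefore enough to treat a single modulus. We drop the index $i$ and absorb constant factors in $u$ and $v$.

Let $Y$ lie in the ball of radius $\rho$, and put $\Sigma=\{\rho\le|x|\le\rho|A^{-1}|\}$. The sets $A^t\Sigma$, $t\ge0$, cover $Y\setminus\{0\}$. Choose an integer $T\asymp L$ with $|A^tx|\le v/2$ for $x\in\Sigma$ and $t\ge T$.

We first count the functions $t\mapsto|e^{tJ}x|$ on $[0,T]$, for $x\in\Sigma$, up to bounded factors. Their squares are positive polynomials. Hence
$$|e^{tJ}x|=b_x\prod_{j=1}^d|t-z_j|$$
for some $b_x>0$, $d\le\nu-1$ and $z_j\in\mathbb C$. For each $t$, there is $s\in[0,1]$ with $|t+s-z_j|\ge1/(2n)$ for all $j$. Since $|e^{(t+s)J}x|\asymp|e^{tJ}x|$,
$$|e^{tJ}x|\asymp b_x\prod_{j=1}^d(1+|t-z_j|).$$

Given $z\in\mathbb C$, let $\tau$ be the nearest point of $[0,T]$. Let $2^i$ be the largest power of two not exceeding $\min(T,1+|z-\tau|)$, and put $l=\lfloor\tau/2^i\rfloor$. On $[0,T]$, the function $1+|t-z|$ is comparable to a scalar multiple of $2^i+|t-l2^i|$. The number of pairs $(i,l)$ is at most
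$$\sum_{1\le2^i\le T}(T/2^i+1)\le4T.$$
The overall scalar is fixed, up to a bounded factor, by $|x|\asymp1$. So there are $O(T^{\nu-1})$ positive functions $\omega$ such that every $x\in\Sigma$ satisfies $|e^{tJ}x|\asymp\omega(t)$ on $[0,T]$ for one of them.

The points associated with $\omega$ lie in a ball of radius $C$ for the norm
$$\|x\|_\omega=\max_{0\le t\le T}|e^{tJ}x|/\omega(t).$$
By the usual volume argument, they can be split into $O(u^{-n})$ sets of $\|\cdot\|_\omega$-diameter at most $cu$, uniformly in $\omega$. For each such set $Z$ and $0\le t<T$, the set $A^tZ$ satisfies (2).

Take all these images as cells, and add the cell $\{0\}\cup\bigcup_{t\ge T}A^t\Sigma$. Restricting to $Y$ gives a $(u,v)$-cover with $O(u^{-n}T^\nu)$ cells.

**Lower bound.** Put $T=\lfloor c_0L\rfloor$, with $c_0$ small. Define
$$\Lambda_i(s)=-\alpha_i+s\log r_i,\qquad\alpha_1=1,\qquad\alpha_{i+1}=\alpha_i+\frac ip\log\frac{r_{i+1}}{r_i}.$$
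Consecutive lines cross at $s=i/p$. On the middle third $I_i$ of $[(i-1)/p,i/p]$, the line $\Lambda_i$ therefore exceeds all others by at least some $2\mu>0$. Fix disjoint closed intervals $I_{i0},\dots,I_{i,\nu_i-1}\subset I_i$ of positive length.

Choose parameters
$$h_i\in[0,\mu T],\qquad\tau_{ij}\in TI_{ij}\quad(1\le j<\nu_i),$$
all multiples of a large fixed integer $b$. There are $\asymp T^\nu$ choices.

On the span of a longest Jordan chain, $J_i$ acts as differentiation on polynomials of degree less than $\nu_i$, and $e^{tJ_i}$ acts as translation by $t$. Let $x_i\in V_i$ correspond to the polynomial $e^{-\alpha_iT-h_i}\prod_j(s-\tau_{ij})$, and put $x=\sum_ix_i$. In bounded degree, the norm of a product of polynomials is comparable to the product of their norms. Hence
$$|A^tx_i|\asymp e^{T\Lambda_i(t/T)-h_i}\prod_j(1+|t-\tau_{ij}|).\tag{4}$$
For large $T$ and $t\in TI_i$, the $i$-th term dominates, so (4) also describes $|A^tx|$. Moreover $|x|\lesssim T^ne^{-T}$. If $c_0$ is small, then $|A^tx|\ge\sqrt v\ge v/u$ for $0\le t\le T$.

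Define
$$\|z\|_x=\max_{t=0,\dots,T}\frac{|A^tz|}{|A^tx|},\qquad B_x=\{z:\|z-x\|_x\le1/2\}\subset Y.$$
By (2), a cell of a $(Ku,Kv)$-cover meets $B_x$ in a set of $\|\cdot\|_x$-diameter at most $3Ku$. By volume, $\gtrsim u^{-n}$ cells meet $B_x$.

Suppose one cell meets both $B_x$ and $B_{x'}$. Then (2) gives $|A^tx|\asymp|A^tx'|$ for $t\le T$, with constants independent of $b$. Evaluating (4) at an integer of $TI_{i0}$ gives $|h_i-h_i'|\le C$. Evaluating it at $\tau_{ij}$, where the other factors are $\asymp T$, then gives $|\tau_{ij}-\tau'_{ij}|\le C$. For $b>C$, all parameters coincide. The cover therefore has $\gtrsim u^{-n}T^\nu$ cells. □

### C. Theorem 2

Let $\mathcal G$ be the group of analytic germs generated by the modes. Consider the condition

> (★) every fast manifold has a finite $\mathcal G$-orbit.

We show that (★) implies (b) and (c), and that its failure implies both (3) and the failure of (a).

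This suffices. Clearly (b) implies (a), and (3) excludes (d). Under (c), the pairs $(x_t,\hat x_t)$ form a bisimulation on $\Omega$ with $O((L/\delta)^n)$ abstract states. Changing coordinates and applying Lemmas 1 and 2 gives (d).

#### 1) Finite orbits

Assume (★). Let $\mathfrak A$ be the linear span of $G^0$, which is an algebra. Take $e_j$ from (F5), and put $V_j=e_j\mathbb R^n$.

**Lemma 4.** There are analytic coordinates in which every $e_j$ is a coordinate projection, and a finite family $\mathcal E$ of subspaces with these properties:

- every fast manifold belongs to $\mathcal E$;
- each mode permutes the members of $\mathcal E$, as germs;
- each $E\in\mathcal E$ is $\mathfrak A$-invariant and is a sum of spaces $V_j$.

**Proof:** Let $\mathcal E$ be the union of the orbits of the fast manifolds. Let $\mathcal H=\{g\in\mathcal G:Dg(0)\in G^0\}$, a normal subgroup of finite index. Every $W\in\mathcal E$ has the form $W(\varphi,r)$ with $\varphi\in\mathcal H$, where $\varphi$ is a power of a conjugate of some $f_w$.

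The space $E=T_0W$ has a finite orbit under the linear parts of $\mathcal G$, and hence under their Zariski closure $G$. As $G^0$ is irreducible, it preserves $E$. For $g\in\mathcal H$, the manifold $gW$ is therefore tangent to $E$. By (★), it is invariant under a power of $\varphi$. Now (1) gives $gW=W$, so all members of $\mathcal E$ are $\mathcal H$-invariant.

The matrix $D\varphi(0)\in\mathfrak A$ has disjoint spectra on $E$ and $\mathbb R^n/E$. These $\mathfrak A$-modules thus share no composition factor. The idempotent $e_j$ acts as the identity on one simple module and as zero on the others, so it annihilates $E$ or $\mathbb R^n/E$. Hence $E$ is a sum of spaces $V_j$. Choose a basis adapted to the $V_j$.

Let $\mathcal E'$ consist of the finite intersections of members of $\mathcal E$. By (F1), these are $\mathcal H$-invariant analytic submanifolds, and taking tangent spaces commutes with intersection. By (1), inclusion of tangent spaces implies inclusion of members of $\mathcal E'$. In particular, members are determined by their tangent spaces, so $|\mathcal E'|\le2^n$.

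List $\mathcal E'$ as $M_1,M_2,\dots$ by nondecreasing dimension, with tangent spaces $E_1,E_2,\dots$. Suppose that $M_i=E_i$ for $i<l$. Write $M_l$ as the graph of $\chi:E_l\to E_l^\perp$, and let $\pi$ be the coordinate projection onto $E_l$.

For $i<l$, the intersection $M_i\cap M_l$ has smaller dimension than $M_l$, so it is already flat. Thus $\chi$ vanishes on $E_i\cap E_l=\pi E_i$. The change of coordinates $x\mapsto x-\chi(\pi x)$ therefore fixes every earlier $M_i$ and flattens $M_l$. It is tangent to the identity, so it leaves the Jacobians unchanged. Induction completes the proof. □

We work in these coordinates and put $d_E(x)=\operatorname{dist}(x,E)$. Below, $T\ge2$ and constants do not depend on $T$.

**Lemma 5.** For every word $w$ with $\ell(w)\le T$, there are weights $c_E\ge0$ such that, for all $x$,
$$T^{-C}|A_wx|\le\max_{E\in\mathcal E}c_Ed_E(x)\le T^C|A_wx|.$$

**Proof:** Let $\mathfrak B$ be the algebra of matrices preserving every $E\in\mathcal E$. It contains each $\operatorname{End}(V_j)$, extended by zero, and it is invariant under conjugation by each $A_a$.

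Let $P$ be any product and $B\in\mathfrak B$. Then $B$ preserves the tangent spaces of all fast manifolds of $P$. So $B$ has no block leading from a smaller modulus of $P$ to a larger one, and $P^kBP^{-k}$ grows at most polynomially in $k$. Conjugation by $P$ thus has spectral radius at most $1$ on $\mathfrak B$. By (F3),
$$|A_wBA_w^{-1}|\le T^C|B|\qquad(B\in\mathfrak B,\ \ell(w)\le T).\tag{5}$$

Appending a word of bounded length changes $|A_wx|$ by a bounded factor. We may therefore assume that $w$ is nonempty and $P=A_w\in G^0$. Put
$$e_j'=Pe_jP^{-1},\qquad Z=\sum_je_j'e_j,\qquad P_0=Z^{-1}P.$$
The $e_j$ are central modulo the radical, so $Z-I\in\operatorname{rad}\mathfrak A$. Hence $Z$ is invertible. By (5) and the finite Neumann series, $|Z|,|Z^{-1}|\le T^C$. Since $Ze_j=e_j'Z$, the matrix $P_0$ commutes with every $e_j$.

Estimate (5) also holds for $P_0$, with a larger $C$. Applied to rank-one maps of $V_j$, it shows that $P_0|_{V_j}$ has condition number at most $T^C$.

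Let $r_1<\dots<r_p$ be the moduli of $P$, and let $0=E_0\subset\dots\subset E_p$ be the corresponding fast manifolds. Let $i(j)$ be the least $i$ with $V_j\subseteq E_i$. As $P_0-P$ lies in the radical, the two matrices have the same eigenvalues on each module $E_i/E_{i-1}$. So all eigenvalues of $P_0|_{V_j}$ have modulus $r_{i(j)}$.

Up to factors $T^C$, the quantity $|Px|$ is therefore equal to
$$\max_jr_{i(j)}|e_jx|\asymp\max_ir_i\,d_{E_{i-1}}(x).\qquad\square$$

**Lemma 6.** For $x$ in a fixed small ball, $\ell(w)\le T$, and every diagonal matrix $\Delta$,
$$|Df_w(x)\Delta x|\le T^C|\Delta|\,|f_w(x)|.$$

**Proof:** Write $f_a(x)=A_a(x+h_a(x))$. By Lemma 4, $h=h_a$ maps each $E\in\mathcal E$ into itself. Also $Dh(x)=O(|x|)$. Comparing $x$ and $\xi$ with their projections onto $E$ gives
$$\begin{aligned}d_E(h(x))&\le C|x|\,d_E(x),\\ d_E(Dh(x)\xi)&\le C\big(|x|\,d_E(\xi)+|\xi|\,d_E(x)\big).\end{aligned}\tag{6}$$

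Assume $|\Delta|\le1$ and $w=a_1\cdots a_t$. Let $x_s$ be the trajectory from $x_0=x$, and let $\xi_s$ solve the variational equation along it with $\xi_0=\Delta x$. Contraction gives $|x_s|,|\xi_s|\le C\lambda^s$.

We claim that, for a constant $C_0\ge1$,
$$d_E(\xi_s)\le C_0^s\,d_E(x_s)\qquad(E\in\mathcal E).\tag{7}$$
For $s=0$, this holds because $E$ is a coordinate subspace. For the induction step, the case $E=0$ gives $|\xi_s|\le C_0^s|x_s|$. On a small ball, (6) then yields
$$d_E(\xi_s+Dh(x_s)\xi_s)\le2C_0^sd_E(x_s)\le4C_0^sd_E(x_s+h(x_s)).$$
Finally, $A_a$ permutes $\mathcal E$ and $d_{A_aE}(A_az)\asymp d_E(z)$. This proves (7).

We use (7) only for the first $O(\log T)$ steps. Define
$$|z|_s=|A_{a_t}\cdots A_{a_{s+1}}z|,\qquad p_s=|x_s|_s,\qquad q_s=|\xi_s|_s.$$
Lemma 5 turns (7) into $q_s\le T^CC_0^sp_s$. It turns (6) into
$$|p_{s+1}-p_s|\le\epsilon_sp_s,\qquad q_{s+1}\le q_s+\epsilon_s(p_s+q_s),\qquad\epsilon_s=T^C\lambda^s.$$

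Choose $s_0=O(\log T)$ with $\sum_{s\ge s_0}\epsilon_s\le1/4$. Then $q_s\le T^Cp_s$ for $s\le s_0$, which settles the case $t\le s_0$. For $t>s_0$, the recursions give
$$p_t\ge\tfrac34p_{s_0},\qquad q_t\le2(p_{s_0}+q_{s_0}).$$
So again $q_t\le T^Cp_t$, which is the claim. □

**Proof of (b) and (c):** Lemma 4 gives (b). Let $\Omega$ be a $\|\cdot\|$-ball such that contraction and Lemma 6 hold on $2\Omega$. The quantiser has the form
$$\kappa(z)=e^\Delta z+\zeta,\qquad\Delta\text{ diagonal},\quad|\Delta|\le\delta,\quad|\zeta|\le\sqrt n\,\eta.$$

Put $y_0=x_0$ and $y_s=f_{a_s}(\hat x_{s-1})$, so that $\hat x_s=\kappa(y_s)$. For small $v$, contraction keeps $y_s$ in $\Omega$ and gives
$$|\hat x_s|\le C\Big(\frac{1+\lambda}2\Big)^s+C\eta.$$
Take $\eta=cv$ with $c$ small. Then both $|x_t|$ and $|\hat x_t|$ are at most $v/2$ after some time $T\asymp L$.

It remains to treat $t\le T$. Let $K=T^C$ be the factor in Lemma 6, and suppose $K\delta\le1$. Grönwall's inequality along $\tau\mapsto e^{\tau\Delta}z$, followed by contraction for $\zeta$, gives
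$$|f_w(\kappa(z))-f_w(z)|\le2K\delta|f_w(z)|+C\lambda^{\ell(w)}\eta$$
for $z\in\Omega$ and $\ell(w)\le T$.

Put $z_s=f_{a_{s+1}\cdots a_t}(y_s)$ for $0\le s\le t$, and $z_{t+1}=\hat x_t$. Then $z_0=x_t$ and
$$|z_{s+1}-z_s|\le2K\delta|z_s|+C\lambda^{t-s}\eta.$$
Summing, $\varepsilon=\max_s|z_s-z_0|$ satisfies
$$\varepsilon\le2(T+1)K\delta\,(|x_t|+\varepsilon)+C\eta.$$

Choose $\gamma$ so large that $2(T+1)K\delta\le u/4$, and decrease $c$ if necessary. Then $|x_t-\hat x_t|\le(u|x_t|+v)/2$. Since $u\le1$, this also implies $|x_t-\hat x_t|\le u|\hat x_t|+v$. □

#### 2) An infinite orbit

Now let $W=W(\varphi,r)$ have an infinite orbit, where $\varphi$ is a composition of modes. Let $P,E,F$ be as in (F1). Both $E$ and $F$ are nonzero.

**Lemma 7.** There is a composition $\psi$ of modes, with linear part $B$, such that $\psi^{-1}W\ne W$ and $B^{-1}E\cap F=0$.

**Proof:** Suppose first that $G^0$ does not preserve $E$. The conditions $BE\ne E$ and $B^{-1}E\cap F=0$ define nonempty Zariski open subsets of $G^0$. By (F4), some product satisfies both.

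Suppose now that $G^0$ preserves $E$. There are infinitely many manifolds $f_w^{-1}W$. Otherwise each $f_a^{-1}$ would permute them, and the orbit would be finite. So there are $w,w'$ with $f_w^{-1}W\ne f_{w'}^{-1}W$ and with $A_w,A_{w'}$ in the same coset of $G^0$.

Choose a word $z$ with $A_wA_z,\,A_{w'}A_z\in G^0$. The preimages of $W$ under $f_w\circ f_z$ and $f_{w'}\circ f_z$ are distinct and tangent to $E$. One of them differs from $W$. □

**Proof that (a) fails:** Let $q=\dim F$, and let $\omega$ be an alternating $q$-form with kernel $E$. On $q$-forms, pull-back by $P$ has the simple, strictly dominant eigenvalue $\mu=\det P|_F$, with eigenvector $\omega$.

Hence $\mu^{-k}(P^kB)^*$ converges to a rank-one operator whose range is spanned by $B^*\omega$. Its trace is nonzero, because $B^*\omega$ does not vanish on $F$. So, for large $k$, the operator $(P^kB)^*$ has a simple, strictly dominant eigenvalue, and its eigenline tends to that of $B^*\omega$. This means that the $q$ largest moduli of $P^kB$ are separated from the rest. The corresponding fast manifold $W_k$ of $\varphi^k\psi$ satisfies $T_0W_k\to B^{-1}E$.

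If (a) held, then $W_k=M$ for some $M$ and infinitely many $k$, and $T_0M=B^{-1}E$. Being invariant under $\varphi^k\psi$ and $\varphi^l\psi$ for some $k<l$, the manifold $M$ would be invariant under $\varphi^{l-k}$. The only $P^{l-k}$-invariant complement of $F$ is $E$, so (1) gives $M=W$. Then $\psi W=\varphi^{-k}W=W$, contrary to Lemma 7. □

**Proof of (3):** Use analytic coordinates $(x,y)\in E\times F$, tangent to the identity, with $y$ as in Lemma 3. Thus $W=\{y=0\}$. The manifold $\psi^{-1}W$ is the graph of a nonzero analytic map $E\to F$. Choose $d$ such that its Taylor polynomial of degree $d$ is nonzero.

*Step 1: many separated jets.* Let $\mathcal J$ be the space of polynomial maps $E\to F$ of degree at most $d$ without constant term. We regard these as jets of graphs. For a germ $g$, let $g^\sharp$ send the jet of a graph to the jet of its preimage under $g$. On the open set where that preimage is again a graph, $g^\sharp$ is a diffeomorphism onto its image, with inverse $(g^{-1})^\sharp$. By Lemma 7, $\psi^\sharp$ is defined near $0$, and $\psi^\sharp(0)\ne0$.

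The map $\varphi^\sharp$ is defined on all of $\mathcal J$. Write $\varphi=(\varphi_E,\varphi_F)$. The jet $p'=\varphi^\sharp p$ solves
$$\varphi_F(x,p'(x))=p\big(\varphi_E(x,p'(x))\big)$$
up to degree $d$. Since $\varphi_F(x,0)=0$, the homogeneous parts satisfy
$$p'_j=(P|_F)^{-1}\circ p_j\circ P|_E+R_j(p_1,\dots,p_{j-1}),$$
where $R_j$ is polynomial and $R_j(0)=0$. The linear operator acting on $p_j$ has spectral radius less than $1$, because all moduli on $F$ exceed $r\ge r^j$. By induction on $j$, the iterates of $\varphi^\sharp$ tend to $0$ uniformly on bounded sets.

Let $\mathcal D$ be the closed unit ball of $\mathcal J$. Choose $l$ such that $(\varphi^\sharp)^l\psi^\sharp(0)$ is interior to $\mathcal D$. This point is nonzero, since $\varphi^\sharp$ is injective and fixes $0$. For large $l'$, the maps
$$\Phi_0=(\varphi^\sharp)^{l'},\qquad\Phi_1=(\varphi^\sharp)^l\psi^\sharp(\varphi^\sharp)^{l'}$$
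send $\mathcal D$ into itself and have disjoint images. Both are bi-Lipschitz on $\mathcal D$. The $2^k$ jets
$$p_\sigma=\Phi_{\sigma_1}\cdots\Phi_{\sigma_k}(0),\qquad\sigma\in\{0,1\}^k,$$
are therefore pairwise at least $e^{-Ck}$ apart. Each $p_\sigma$ is the jet of $g_\sigma^{-1}W$, where $g_\sigma$ is a composition of $O(k)$ modes.

Put $Y_\sigma=y\circ g_\sigma$. The modes contract a fixed complex ball, so Cauchy's estimates bound the derivatives of $Y_\sigma$ up to order $d+1$, uniformly in $\sigma$ and $k$. The kernel of $DY_\sigma(0)$ is a graph over $E$ of bounded slope, and $|Dg_\sigma(0)^{-1}|\le e^{Ck}$. So the least singular value of $\partial_yY_\sigma(0)$ is at least $e^{-Ck}$.

Let $b=e^{-C_1k}$ be a common lower bound for these singular values and for the separation of the jets. Put $\rho=b^3$, and take $k$ large.

*Step 2: many separated points.* Fix points $\xi_1,\dots,\xi_h$ in the unit ball of $E$ such that evaluation at them is injective on $\mathcal J$. Then
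$$\max_i|p(\rho\xi_i)|\gtrsim\rho^d\|p\|\qquad(p\in\mathcal J).$$
So the tuples $(p_\sigma(\rho\xi_i))_i$ are pairwise at least $3\beta$ apart in the maximum norm, with $\beta=cb\rho^d$.

For each $i$, take a maximal $\beta$-separated subset of the values $p_\sigma(\rho\xi_i)$. Replacing each entry of a tuple by a nearest element of that subset keeps the tuples distinct. One of the subsets therefore has at least $2^{k/h}$ elements. We obtain a point $x=\rho\xi_i$ and a set $\Gamma$ of at least $2^{k/h}$ indices $\sigma$ whose values $p_\sigma(x)$ are $\beta$-separated.

On a ball of radius $cb$, the derivative $\partial_yY_\sigma$ is within $b/2$ of its value at $0$. On that ball, $Y_\sigma(x,\cdot)$ thus multiplies distances by at least $b/2$. Also $|Y_\sigma(x,p_\sigma(x))|\le C\rho^{d+1}$. The contraction principle gives $y_\sigma$ with
$$Y_\sigma(x,y_\sigma)=0,\qquad|y_\sigma-p_\sigma(x)|\le C\rho^{d+1}/b=Cb^2\rho^d\le\beta/4.$$
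Put $z_\sigma=(x,y_\sigma)$. For distinct $\sigma,\sigma'\in\Gamma$,
$$g_\sigma(z_\sigma)\in W,\qquad|y(g_\sigma(z_{\sigma'}))|\ge b\beta/4\gtrsim b^{3d+2}.$$

*Step 3: counting cells.* If $z_\sigma$ and $z_{\sigma'}$ share a cell of a $(u,v)$-bisimulation, so do their images under $g_\sigma$. Lemmas 1 and 3 then give
$$e^{-(3d+2)C_1k}\lesssim v^\theta.$$
This is false for $k=\lfloor c_1L\rfloor$ when $c_1$ and $v$ are small. Hence $N(u,v)\ge2^{k/h}\ge v^{-c}$. □

### D. Corollary 1

If the modes commute, then $f_aW(f_w,r)=W(f_af_wf_a^{-1},r)=W(f_w,r)$, so (★) holds.

For the second claim, suppose (★) holds, and put $j=(2^n)!$. By Lemma 4, $A_1^j$ and $A_2^j$ preserve the tangent space of every fast manifold. Outside a proper algebraic set of pairs, these two matrices generate the full matrix algebra. Then all fast manifolds are trivial, so the eigenvalues of each $A_w$ share one modulus.

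The normalised products $|\det A_w|^{-1/n}A_w$ therefore have traces bounded by $n$. They span the matrix algebra. Pairing them by the trace with a basis of such products shows that they are bounded. Their closure is a compact subsemigroup of $GL_n(\mathbb R)$, hence a group, and so it preserves an inner product.

Thus $A_1$ and $A_2$ are similarities for a common inner product. Such pairs form a semialgebraic set of dimension at most
$$\frac{n(n+1)}2-1+2\Big(\frac{n(n-1)}2+1\Big)<2n^2\qquad(n\ge2),$$
which has measure zero. □
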